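# GRID PINNING AND CRITICAL RESOLUTION OF A DC ALGORITHM FOR AN EPITAXIAL GROWTH MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier collocation DC algorithm for epitaxial growth without slope selection is known to converge to an equilibrium. We study which equilibria it selects. In one dimension, coarsening can be arrested at every fixed mesh size, however small. Any pattern of sufficiently long mound flanks of comparable lengths is realized by an attracting equilibrium. We also determine the resolution at which spurious attractors disappear. Let $\Lambda$ be the dimensionless length of the domain, $N$ the number of nodes, and $N_*=\Lambda(\ln\Lambda)^{3/2}/(\sqrt2\,\pi)$. Fix $\varepsilon\in(0,1)$ and let $\Lambda$ be large. If $N\ge(1+\varepsilon)N_*$, almost every initial datum leads to a single mound. If $N$ is a power of two with $\Lambda\le N\le(1-\varepsilon)N_*$, there is an attracting equilibrium with at least $\Lambda^{\varepsilon/3}$ mounds. In two dimensions, by contrast, the energy density of stable equilibria tends to $-\infty$ as $\Lambda\to\infty$, uniformly in $N\ge3$.

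**Key words.** Thin film epitaxy, model without slope selection, DC programming, Fourier collocation, spurious equilibria, Peierls–Nabarro barrier, coarsening.

## 1. Introduction

This paper deals with the long-time computation of the epitaxial growth model without slope selection,

$$(1)\qquad \frac{\partial h}{\partial t}=-\nabla\cdot\Big(\frac{\nabla h}{1+|\nabla h|^2}\Big)-\delta\Delta^2h .$$

The height $h$ is periodic on $\Omega=(0,L)^d$, with $d=1,2$, and $\delta>0$. The second order term is the Ehrlich–Schwoebel current of [10], which carries material uphill and creates mounds. The fourth order term represents surface diffusion. Equation (1) is the $L^2$ gradient flow of

$$(2)\qquad \mathcal J(h)=\frac12\int_\Omega\big(\delta|\Delta h|^2-\ln(1+|\nabla h|^2)\big),$$

and its only dimensionless parameter is $\Lambda=L/\sqrt\delta$.

The width and the height of the mounds are expected to grow like $t^{1/4}$ and $t^{1/2}$ until one mound fills the domain [8, 18]. Li and Liu [15, 16] proved well-posedness and one-sided versions of these laws. The laws themselves are tested by very long simulations, for which energy stable schemes have been designed [4, 11].

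Khalfi, Pierre, Alaa and Guedda [13] identified the linear scheme of [4] as a DC (difference of convex functions) algorithm. They proved that every sequence it generates converges to an equilibrium, also after discretization by Fourier collocation. Their theorem does not identify the limit, and their computations show that this is delicate: a state reported as final in earlier work turned out to be transient. We ask the converse question. Can a state with many mounds be final, and attracting, for the scheme? For the one-dimensional equation it cannot, by the nodal domain argument of Carr, Gurtin and Slemrod [2].

For bistable nonlinearities and finite differences, pinning by the grid is well known. Rigorous results are in [5, 9, 12], and its effect on simulations of phase separation is discussed in [3]. Exponentially small effects of fine discretizations are studied in [6, 7]. We know of no corresponding result for (1), nor of a sharp resolution threshold of this kind for a spectral method.

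It is natural to think that (1) is resolved once the mesh size is a small fraction of $\sqrt\delta$, that is, once $a=\Lambda/N$ is small. Our aim is to show that in one dimension this rule fails for the long-time behaviour, and to find the correct rule. In units where $\delta=1$, a mound of width $\ell$ has curvature about $\sqrt{2\ln\ell}$ at its top. The region where the slope is of order one therefore shrinks during coarsening. At the same time, the elastic stiffness competing with the grid decreases like $1/\ell$. We prove the following.

- For $d=1$ and any fixed $a>0$, every pattern of sufficiently long flanks of comparable lengths is realized by an attracting equilibrium (Theorem 3). The number of these equilibria grows exponentially with $N$. Theorem 4 gives a criterion under which a moving profile is trapped.
- For $d=1$ and $\Lambda\to\infty$, the critical number of nodes is
$$(3)\qquad N_*=\frac{\Lambda(\ln\Lambda)^{3/2}}{\sqrt2\,\pi}.$$
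For $N\ge(1+\varepsilon)N_*$, almost every initial datum leads to a single mound (Theorem 8). This fails for every power of two between $\Lambda$ and $(1-\varepsilon)N_*$ (Corollary 12).
- For $d=2$ and every $N\ge3$, stable equilibria have energy density at most $\frac12-\frac12\ln(\Lambda/2\pi)$ (Proposition 13).

Several classical ideas enter the proofs. Coding equilibria by sign sequences is in the spirit of the anti-integrable limit [1]. Computing a lattice barrier by Poisson summation goes back to the Peierls–Nabarro theory of dislocations [17]. Our instability proof is a quantitative form of the argument in [2].

Section 2 recalls the algorithm. Section 3 treats a fixed mesh size. Sections 4 and 5 establish the two sides of (3). Section 6 concerns dimension two, and Section 7 concludes.

## 2. Formulation of the fully discrete DC algorithm

Let $N\ge3$. The nodes are $x_j=jL/N$ for $j\in(\mathbb Z/N\mathbb Z)^d$, and $\langle\cdot\rangle$ is the average over the nodes. Let $\mathcal T_N$ be the space of real $L$-periodic trigonometric polynomials with mean zero and degree less than $N/2$ in each variable. The discrete energy is

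$$\mathcal J_N(h)=\frac\delta2\int_\Omega|\Delta h|^2-\frac{L^d}2\big\langle\ln(1+|\nabla h|^2)\big\rangle,\qquad h\in\mathcal T_N,$$

and $\mathcal J_N'$ denotes its $L^2$ gradient. For $\lambda>0$ and $A\ge1/8$, the algorithm is

$$(4)\qquad h^{n+1}=\Phi(h^n):=h^n-B^{-1}\mathcal J_N'(h^n),\qquad B=\lambda^{-1}-A\Delta+\delta\Delta^2 .$$

This is scheme (22) of [13]. For even $N$ we have discarded the Nyquist modes, whose spectral first derivative is not real. In one dimension nothing is lost: if this derivative is set to zero, as usual, the mode decouples and decays geometrically.

An *equilibrium* is a critical point of $\mathcal J_N$. It is *stable* if $\mathcal J_N''\ge0$ there, and *strictly stable* if $\mathcal J_N''>0$. We write $\|h\|_B^2=\int hBh$.

**Proposition 1.** *Every sequence (4) converges to an equilibrium, and the limit is stable for Lebesgue almost every $h^0\in\mathcal T_N$. Each strictly stable equilibrium attracts a neighbourhood of itself. On any convex set where $\mathcal J_N''\ge0$, the map $\Phi$ is nonexpansive for $\|\cdot\|_B$.*

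*Proof.* The Hessian of $\frac12\ln(1+|v|^2)$ is at least $-1/8$, so $B-\mathcal J_N''\ge\lambda^{-1}$. Hence
$$\mathcal J_N(h^{n+1})+\tfrac12\|h^{n+1}-h^n\|_B^2\le\mathcal J_N(h^n).$$
Since $\mathcal J_N$ is coercive and analytic, convergence follows from the Łojasiewicz inequality, as shown in [13, Section 4].

The derivative $D\Phi=I-B^{-1}\mathcal J_N''$ is self-adjoint for $\|\cdot\|_B$ and has positive eigenvalues. They are all at most $1$ exactly when $\mathcal J_N''\ge0$, and all less than $1$ when $\mathcal J_N''>0$. This gives the last two assertions.

For a $C^1$ map with everywhere invertible derivative, the orbits converging to fixed points with an eigenvalue of modulus greater than $1$ start from a null set [14]. This gives the remaining assertion. $\square$

The substitution $h(x)=\sqrt\delta\,\tilde h(x/\sqrt\delta)$ preserves slopes, energy density and stability. It replaces $(\delta,L,\lambda)$ by $(1,\Lambda,\lambda/\delta)$. **From now on $\delta=1$ and $L=\Lambda$**, and we set
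$$a=L/N,\qquad \omega=2\pi/a .$$
For $L\ge2\pi$ we have, uniformly in $N$,

$$(5)\qquad L^{-d}\min\mathcal J_N=-\ln L+O(1).$$

The lower bound follows from the Poincaré and Jensen inequalities. For the upper bound, average $\mathcal J_N$ over the translates of a lowest Fourier mode of amplitude $L^2$.

Until Section 6 we take $d=1$ and describe $h$ by its slope $m=h'\in\mathcal T_N$. The *number of mounds* is half the number of sign changes of the cyclic sequence $m(x_j)$. Put
$$V(s)=\tfrac12\ln(1+s^2),\qquad f(s)=V'(s)=\frac12\Big(\frac1{s-i}+\frac1{s+i}\Big).$$
Note that $f'\le1$, and that $f'(s)<0$ for real $|s|>1$. The equilibrium equation and the Hessian are

$$(6)\qquad \int m'\phi'=a\sum_j\big(f(m)\phi\big)(x_j)\quad\text{for all }\phi\in\mathcal T_N,$$

$$(7)\qquad Q_N(\phi)=\int\phi'^2-a\sum_j\big(f'(m)\phi^2\big)(x_j).$$

Let $D(x)=L^{-1}\sum_{|k|<\omega/2}e^{ikx}$, where $k\in\frac{2\pi}L\mathbb Z$, and let $I_Ng=a\sum_jg(x_j)D(\cdot-x_j)$. Then (6) reads

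$$(8)\qquad -m''=I_Nf(m)-c,\qquad c=\langle f(m)\rangle .$$

Taking $\phi=m$ in (6) gives $\int m'^2\le L$, and hence $\|m\|_\infty\le L$.

## 3. Arrest of coarsening for a fixed mesh size

By (7), an equilibrium with $|m(x_j)|>1$ at every node is strictly stable. We therefore look for slopes that cross $[-1,1]$ between two consecutive nodes.

The *blocks* of a nonconstant cyclic sequence $\sigma\in\{\pm1\}^N$ are its maximal runs of equal signs. We call $\sigma$ a *$(J,R)$-pattern* if each block has between $J$ and $RJ$ nodes. The main estimate concerns a finite difference obstacle problem.

**Lemma 2.** *Let $R,T\ge1$, and let $\sigma$ be a $(J,R)$-pattern with $J\ge J_0(R,T)$. Suppose that $v,g,\nu,c\in\mathbb R^N$ satisfy*

$$(9)\qquad 2v_j-v_{j-1}-v_{j+1}=g_j+\sigma_j\nu_j-c_j,\qquad \sum_jv_j=0,\qquad \sigma_jv_j\ge T,$$

$$(10)\qquad g_jv_j\ge\tfrac13,\qquad |g_jv_j-1|\le T/|v_j| .$$

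*Suppose also that $\nu_j\ge0$, that $\nu_j=0$ when $|v_j|>T$, and that $\max c-\min c\le R/J$. Then $T+3\le|v_j|\le C(R)J$ for all $j$.*

*Proof.* Constants depend only on $R$, and $o(1)$ refers to $J\to\infty$ with $R,T$ fixed. Changing the signs of $\sigma,v,g,c$ if necessary, we assume $\max c\ge0$. On a block of sign $s$, the vector $w=sv$ satisfies

$$(11)\qquad 2w_j-w_{j-1}-w_{j+1}=|g_j|+\nu_j-sc_j,\qquad \frac1{3w_j}\le|g_j|\le\frac2{w_j},$$

and it is negative at the two nodes adjacent to the block.

*Step 1: size of $w$ and $c$.* Let $z=w-T$ on the block and $z=0$ elsewhere. Multiplying (11) by $z_j$ and summing gives
$$\sum(z_{j+1}-z_j)^2\le2RJ+\max_j(-sc_j)_+\sum z_j .$$
We also have $(\max z)^2\le RJ\sum(z_{j+1}-z_j)^2$. Since $c_j\ge-R/J$, we obtain on positive blocks

$$(12)\qquad \sum(z_{j+1}-z_j)^2\le CJ,\qquad w_j\le CJ .$$

If $\min c>0$, comparison with a parabola gives $\sum w_j\ge J^3\min c/20$ on each negative block. There are as many negative blocks as positive ones, and $\sum v_j=0$. Thus $\min c\le C/J$, and in all cases $|c_j|\le C/J$. Consequently (12) holds on every block.

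Fix $\eta=\eta(R)<1/8$ so small that $|c_j|\le1/(6\eta J)$. Then, on any block,

$$(13)\qquad w_j<\eta J\ \Longrightarrow\ 2w_j-w_{j-1}-w_{j+1}\ge\frac1{6\eta J}.$$

If $w<\eta J$ held on a whole block, comparison with a parabola would give $\max w\ge J/(60\eta)>\eta J$. So $w$ reaches the level $\eta J$ on each block.

*Step 2: the increment at the end of a block.* Number the nodes of a block $1,2,\dots$ from either end, and put $d_j=w_{j+1}-w_j$. Let $q$ be the first index with $w_q\ge\eta J$. By (12), $w_1,w_2\le T+C\sqrt J$, so $q\ge3$. By (13),
$$d_0>d_1>\dots>d_{q-1}>0 .$$
In particular $\nu_j=0$ for $2\le j<q$. Moreover $d_{q-1}(w_q-w_1)\le\sum_{j=1}^{q-1}d_j^2\le CJ$, so $d_{q-1}\le C$.

Multiply (11) by $d_{j-1}+d_j$ and sum over $2\le j<q$. The terms containing $c_j$ contribute $O(1)$. By (10), replacing $|g_j|$ with $1/w_j$ costs at most $2T\sum d_{j-1}/w_j^2\le2$. Finally $d_j/w_j\le1/(j-1)$, so both $d_j/w_j$ and $d_j/w_{j+1}$ equal $\ln(w_{j+1}/w_j)+O((j-1)^{-2})$. It follows that
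$$d_1^2=2\ln(J/w_2)+O(1).$$
Set $\kappa=\sqrt{2\ln J}$. Then $d_1\le\kappa+o(1)$. Either $w_1=T$, or $\nu_1=0$ and $w_1\le d_0\le d_1+3$. Hence $w_2\le T+2\kappa+4$, and therefore $d_1=\kappa+o(1)$.

*Step 3: balance between two blocks.* Consider two adjacent blocks, numbered from their common end, and mark the second by tildes. Since $d_0=\tilde d_0=w_1+\tilde w_1$, equation (11) at the two end nodes gives
$$w_1+\tilde w_1=\kappa+|g_1|+\nu_1+o(1)=\kappa+|\tilde g_1|+\tilde\nu_1+o(1).$$
The larger end value, say $w_1$, is at least $\kappa/3$. Then $\nu_1=0$ and $g_1=o(1)$. This forces $\tilde g_1=o(1)$, so $\tilde w_1\to\infty$ as well.

By (13), the minimum of $w$ on a block is attained at an end or is at least $\eta J$. Thus $\min_j|v_j|\to\infty$. $\square$

To pass to the spectral scheme, put
$$u_j=m(x_j)/a,\qquad \theta=1/a,\qquad g_j=\frac{u_j}{\theta^2+u_j^2}.$$
Then (8) becomes $u=Gg$. Here $G$ is the cyclic convolution with symbol $k^{-2}$ for $0<|k|<\pi$, and symbol $0$ at $k=0,\pi$. Let $G_0$ have symbol $(2\sin(k/2))^{-2}$ for $k\neq0$, and $0$ at $k=0$. It inverts the difference operator in (9) on vectors of mean zero.

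The function $k^{-2}-(2\sin(k/2))^{-2}$ is smooth and even on $[-\pi,\pi]$, so its Fourier coefficients are summable. Changing a symbol at one frequency changes the $\ell^\infty$ operator norm by at most the size of the change. Hence there is an absolute constant $C_0\ge1$ with

$$(14)\qquad \|(G-G_0)g\|_\infty\le C_0\|g\|_\infty .$$

Suppose that $T\ge2+\theta+C_0$, $\sigma_jv_j\ge T$ and $|u_j-v_j|\le1$. Then $\sigma_ju_j>\theta$ and $|g_j|\le1/C_0$. Moreover (10) holds, because $|g_j|\ge1/(2|u_j|)$ and $|g_jv_j-1|\le(1+\theta/2)/|u_j|$.

**Theorem 3.** *Let $d=1$, $a_0>0$ and $R\ge1$. There is $J_0=J_0(a_0,R)$ with the following property. For all $a\ge a_0$, all $J\ge J_0$ and every $(J,R)$-pattern $\sigma$, there is a strictly stable equilibrium such that*
$$1<\sigma_jh'(x_j)\le C(R)\,aJ\quad\text{for all }j .$$
*In particular, for each fixed $a>0$ there are $\gamma,C>0$ such that, for all large $N$, there are at least $e^{\gamma N}$ strictly stable equilibria with at least $\gamma N$ mounds and with $\mathcal J_N\ge-CL$.*

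*Proof.* Let $T=2+1/a_0+C_0$. Given $e\in[-1,1]^N$, minimize
$$\frac12\sum(v_{j+1}-v_j)^2-\frac12\sum\ln\big(\theta^2+(v_j+e_j)^2\big)$$
under the constraints $\sum v_j=0$ and $\sigma_jv_j\ge T$. On this polyhedron the functional is strictly convex and coercive. Its minimizer $v$ is therefore unique and depends continuously on $e$.

Define $g$ from $u=v+e$. The optimality conditions are (9), with $c$ constant. By Lemma 2 no inequality constraint is active, so $v=G_0g$. By (14), the continuous map $e\mapsto(G-G_0)g$ sends $[-1,1]^N$ into itself. At a fixed point, given by Brouwer's theorem, we have $u=Gg$. This is the required equilibrium, and it is strictly stable by (7).

For the last assertion take $R=2$ and fix a large $J$. Divide the nodes into arcs whose lengths are close to $3J$. Each arc can be split in at least two ways into an admissible positive block followed by an admissible negative block. The energy bound follows from the slope bound. $\square$

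The energy density of these equilibria stays bounded as $L\to\infty$, in contrast with (5).

The next result concerns profiles that are still moving. When the mounds have width comparable to $L$, the scaling laws predict a velocity of order $L^{-2}$, hence of order $L^{-3/2}$ in the $L^2$ norm.

**Theorem 4.** *Let $d=1$, fix $a,\lambda,A$ and $R\ge1$, and let $N$ be large enough. Suppose that the nodal slopes of $h^0$ have modulus at least $1+(C_0+3)a$, that their sign blocks have at least $N/R$ nodes, and that*
$$\|h^1-h^0\|_{L^2}\le RL^{-3/2}.$$
*Then no nodal slope of $h^n$ ever changes sign, and $h^n$ converges to a strictly stable equilibrium.*

*Proof.* Let $T=2+\theta+C_0$, and let $\sigma$ be the sign pattern of $h^0$. Then $h^0$ belongs to the convex set $\mathcal C=\{\sigma_ju_j\ge T+1\text{ for all }j\}$, on which $\mathcal J_N''>0$. The operators $B^{\pm1}$ are bounded independently of $N$.

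Suppose that $h^n\in\mathcal C$ and $\|h^{n+1}-h^n\|_B\le\|h^1-h^0\|_B$. With $m=(h^n)'$, put $b=m''+I_Nf(m)$ and $c_j=ab(x_j)$. Since $b'=\mathcal J_N'(h^n)=B(h^n-h^{n+1})$, the oscillation of $c$ is at most $C/N$.

We have $u=G(g-c)$, and $g-c$ has mean zero. Let $v=G_0(g-c)$. Both operators annihilate constants, so (14) gives
$$\|u-v\|_\infty\le\frac{C_0}{T+1}+\frac CN\le1 .$$
Lemma 2 applies with $\nu=0$, $J=N/R$ and a larger constant in place of $R$. It yields $\sigma_ju_j\ge T+2$.

The next step changes each $u_j$ by $O(L^{-3/2})$, so $h^{n+1}\in\mathcal C$. By Proposition 1, $\|h^{n+2}-h^{n+1}\|_B\le\|h^{n+1}-h^n\|_B$. By induction the whole sequence lies in $\mathcal C$, and so does its limit. $\square$

## 4. Convergence to a single mound above the critical resolution

For an $L$-periodic function defined on the lines $\operatorname{Im}z=\pm y$, set
$$\|g\|_y^2=\sum_\pm\int_0^L|g(x\pm iy)|^2dx .$$
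The following estimates are of a classical type, see [19]. We need constants independent of $L$.

**Lemma 5.** *Let $1/\omega\le y\le1\le L$. Let $g,\psi$ be $L$-periodic and holomorphic near the strip $|\operatorname{Im}z|\le y$. With an absolute constant $C$, and for $|t|<y$,*

$$(15)\qquad \Big|a\sum_jg(x_j)-\int g\Big|\le Ce^{-\omega y}\sum_\pm\int|g(x\pm iy)|\,dx,$$

$$(16)\qquad \|I_Ng\|_y\le C\|g\|_y,\qquad \Big|\int(g-I_Ng)\psi\Big|\le Ce^{-\omega y}\|g\|_y\|\psi\|_y,$$

$$(17)\qquad |(g-I_Ng)(x+it)|\le Ce^{-\omega(y-|t|)/2}\sum_\pm\int_{|\xi-x|\le L/2}\frac{|g(\xi\pm iy)|}{|\xi-x|+y-|t|}\,d\xi .$$

*Proof.* The quantity $\|g\|_y^2$ lies between $L\sum e^{2|k|y}|\hat g_k|^2$ and twice this sum. Also $L|\hat g_k|\le e^{-|k|y}\sum_\pm\int|g(x\pm iy)|\,dx$. For $|k|<\omega/2$, the Fourier coefficient of $I_Ng$ is $\sum_s\hat g_{k+s\omega}$. The case $k=0$ gives (15). For $s\ne0$ we have
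$$|k+s\omega|-|k|\ge(|s|-1)\omega,\qquad |k+s\omega|+|k|\ge|s|\omega,$$
and (16) follows from the Cauchy–Schwarz inequality.

For (17), put $z=x+it$. Let $K(\zeta)=\frac\pi L\cot\frac{\pi\zeta}L$ for even $N$, and $K(\zeta)=\frac\pi L/\sin\frac{\pi\zeta}L$ for odd $N$. Integrate the $L$-periodic function
$$\zeta\mapsto g(\zeta)K(\zeta-z)\frac{\sin(\omega z/2)}{\sin(\omega\zeta/2)}$$
along the boundary of the strip. The integral is bounded by the right-hand side of (17). The sum of the residues is $(g-I_Ng)(z)$, minus $\cos(\omega z/2)\sum_{s\text{ odd}}\hat g_{s\omega/2}$ if $N$ is even. This last term obeys the same bound. $\square$

In the rest of this section, $\varepsilon\in(0,1)$ is fixed and $N\ge(1+\varepsilon)N_*$. Constants depend only on $\varepsilon$. The symbol $o(\cdot)$ refers to $L\to\infty$, uniformly in $N$ and in the equilibrium. We put
$$\kappa=\sqrt{2\ln L},\qquad y=(1-\varepsilon/4)/\kappa .$$
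Since $\omega\ge(1+\varepsilon)\kappa\ln L$, we have

$$(18)\qquad a\ln N=o(1),\qquad e^{-\omega y}\le L^{-1-\varepsilon/2}.$$

For an equilibrium $m$, write $p=m'$, $w=(1+m^2)^{-1/2}$ and $S=\int w^2$. Equation (8) becomes

$$(19)\qquad p'+f(m)=c+r,\qquad r=f(m)-I_Nf(m).$$

**Lemma 6.** *For large $L$, every equilibrium satisfies, for real $x$ and $|t|\le y$,*
$$|p(x+it)|\le\kappa+3,\qquad |f(m(x+it))|\le Cw(x),\qquad |f'(m(x+it))|\le Cw(x)^2 .$$
*Moreover $\|p'\|_y\le C\sqrt S$, and $|r|\le L^{-1/2}$ on the real line.*

*Proof.* We first show that $K:=\max_{\mathbb R}|p|\le\kappa+2$. We may suppose $K\ge\kappa$. Using the symmetries $m\mapsto-m$ and $x\mapsto-x$, we may also suppose that $c\ge0$ and $p(\xi_0)=K$ for some $\xi_0$. Let $\xi_1>\xi_0$ be the first point where $p=1$.

The partial Fourier sums of the indicator of an arc differ from it by at most $C/(1+\omega s)$, where $s$ is the distance to the endpoints. Hence
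$$\int_{\xi_0}^xI_Nf(m)=a\sum_{\xi_0<x_j\le x}f(m(x_j))+O(a\ln N).$$
On $[\xi_0,\xi_1]$ the function $m$ is monotone, so the positive part $f_+(m)$ has variation at most $1$. Its Riemann sums therefore differ from its integrals by $O(a)$. By (8) and (18),
$$p(x)\ge W(x):=K-1-\int_{\xi_0}^xf_+(m)\quad\text{on }[\xi_0,\xi_1].$$
Thus $W$ reaches the value $1$ on this interval, and $(W^2/2)'\ge-m'f_+(m)$. Integration gives $(K-1)^2\le1+2V(L)$, whence $K\le\kappa+2$.

Let $y'\le y$ be maximal such that $|p(x+it)-p(x)|\le1$ for all $x$ and all $|t|\le y'$. For $|\operatorname{Im}z|\le1/\omega$ we have $a\sum_j|D(z-x_j)|\le C\ln N$. By (8) and (18), this gives $y'\ge1/\omega$.

For $|t|\le y'$ we have $m(x+it)=m(x)+itp(x)+o(1)$ and $|tp(x)|\le1-\varepsilon/5$. Therefore
$$|m(x+it)\pm i|\ge(1+|m(x)|)/C .$$
This proves the pointwise bounds for $|t|\le y'$. By (17) and (19),
$$\int_{-y'}^{y'}|p'(x+it)|\,dt\le Cy+C\int_0^\infty e^{-\omega s/2}\ln(2+L/s)\,ds\le Cy+Ca\ln N=o(1).$$
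Hence $y'=y$. The last two assertions follow from (16), (17) and (18). $\square$

Let $\Gamma$ be the $L$-periodization of the centred Gaussian density with standard deviation $y$. If $|\beta_0|\le1$, then $\Gamma*\beta_0$ is entire and bounded by $2$ on the strip $|\operatorname{Im}z|\le y$.

**Lemma 7.** *Let $m$ be a stable equilibrium with $c\ge0$. Set $M=-\min m$ and $\mu=c+f(M)$. For large $L$:*

1. *$M\ge1/4$, and consequently $\frac1{17L}\le\frac1{17M}\le\mu\le1$.*
2. *The zeros of $m$ are simple, every negative critical value of $m$ equals $-(1+o(1))M$, and $\max m\ge(1-o(1))M$.*
3. *$S\le C\kappa\mu L$, and $r=o(\mu)$ uniformly on $\{|m|\ge M/2\}$.*

*Proof.* 1. Adding (7) for $\cos(2\pi x/L)$ and $\sin(2\pi x/L)$ gives $\langle f'(m)\rangle\le(2\pi/L)^2$. On the other hand, $f'(s)\ge1-\frac32|s|$, and $\langle|m|\rangle\le2M$ because $\langle m\rangle=0$. Hence $1-3M\le o(1)$.

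2. Let $H=p^2/2+V(m)-cm$, so that $H'=rp$. For $\beta=\Gamma*\mathbf 1_{[x,x']}$, estimates (16) and (18) give
$$|\Gamma*H(x')-\Gamma*H(x)|=\Big|\int rp\beta\Big|\le C\kappa L^{-\varepsilon/2}.$$
Also $|\Gamma*H-H|\le y\|H'\|_\infty=o(1)$. Therefore

$$(20)\qquad \tfrac12p^2+V(m)-cm=V(M)+cM+o(1)\quad\text{on }\mathbb R .$$

Evaluating (20) at zeros and at critical points of $m$, with $M\ge1/4$ and $c\ge0$, proves the claims.

3. Let $b=1/(100\mu)$. If $b\le1$, the bound on $S$ is trivial. Otherwise, (20) gives on $\{|m|\le b\}$
$$\tfrac12p^2\ge\ln\frac M{\sqrt2\,b}-\frac1{100}-o(1)\ge\frac12 .$$
Thus $m$ crosses $[-b,b]$ monotonically on each component of $\{|m|<b\}$. Such a component has length at least $2b/(\kappa+3)$ and contributes at most $\pi$ to $S$. Hence $S\le C\kappa L/b+L/b^2\le C\kappa\mu L$.

If $|m(x)|\ge M/2$, then $w(\xi)\le C\mu$ for $|\xi-x|\le M/(5\kappa)$. We use (17), with the Cauchy–Schwarz inequality for the remaining $\xi$, and find
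$$|r(x)|\le CL^{-1/2-\varepsilon/4}\big(\mu\ln L+\sqrt{S\kappa/M}\big)\le C\kappa L^{-\varepsilon/4}\mu .\qquad\square$$

**Theorem 8.** *Let $d=1$ and $\varepsilon\in(0,1)$. There is $L_\varepsilon$ such that the following holds for $L\ge L_\varepsilon$ and $N\ge(1+\varepsilon)N_*$. The slope of every stable equilibrium has exactly two zeros per period. Consequently, for all $\lambda>0$ and $A\ge1/8$, and for almost every $h^0$, the sequence (4) converges to a profile with a single mound.*

*Proof.* We may assume $c\ge0$. Suppose that $m$ has more than two zeros. They are simple, so $\{m<0\}$ has at least two components. Let $t_1$ be a global minimum point of $m$, let $t_2$ be a minimum point in another negative component, and let $t_3$ be a global maximum point.

Set $\ell=1/(100\mu)$ and $U_i=[t_i-2\ell,t_i+2\ell]$. By (19) and Lemma 7, $|p'|\le36\mu$ wherever $|m|\ge M/2$. Since $72\mu\ell^2\le M/4$, a continuity argument gives $|m|\ge M/2$ on each $U_i$. These arcs are therefore disjoint. On $U_1$ we have $-f(m)\ge f(M)/2$. Using also that $|p'|\le2$ everywhere, we obtain

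$$(21)\qquad p'\ge\mu/3\ \text{ on }U_1,\qquad |p(x)|\le C\mu(s+s^2)\ \text{ for }s=\operatorname{dist}(x,t_i).$$

*Step 1: a test function.* Let $\chi=\Gamma*\chi_0$, where $\chi_0$ is the tent function of height $1$ supported on $[t_1-\ell,t_1+\ell]$. Let $\beta$ be the convolution of $\Gamma$ with the periodic step function of mean zero whose jumps at $t_1,t_2,t_3$ are $1$, $-1-b$, $b$. For $\alpha\in(0,1)$, put
$$\phi=\alpha\chi+\beta p .$$
With $m_i=\Gamma*m(t_i)=m(t_i)+o(1)$, we have
$$\int\phi=\alpha\ell-(m_1-m_2)-b(m_3-m_2).$$
Here $\ell\le M/5$, $m_1-m_2=o(M)$ and $m_3-m_2\ge M$. We can thus choose $b\in[-1,1]$ so that $\int\phi=0$.

On the strip $|\operatorname{Im}z|\le y$, the functions $\beta$ and $\chi$ are bounded. Also $\|\beta'\|_y\le C\sqrt\kappa$ and $\|\chi'\|_y\le C$. Put $\psi=(\beta^2p+2\alpha\beta\chi)'$. Lemmas 6 and 7 give

$$(22)\qquad \|f(m)\|_y^2+\|\psi\|_y^2+\|\phi'\|_y^2+\sum_\pm\int w(x)^2|\phi(x\pm iy)|^2dx\le C\kappa^3\mu L .$$

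By (18), the product of this bound with $e^{-\omega y}$ is $o(\mu)$.

*Step 2: the continuous Hessian.* Let $Q(\phi)=\int(\phi'^2-f'(m)\phi^2)$. Since $p''+f'(m)p=r'$, integration by parts gives
$$Q(\phi)=\alpha^2Q(\chi)+\int\beta'^2p^2+2\alpha\int\beta'(p\chi'-p'\chi)+\int r\psi .$$
The last term is $o(\mu)$ by (16) and (22).

The mass of $\Gamma$ outside $[-\ell/4,\ell/4]$ is at most $16y^2/\ell^2=o(\mu^2)$. Since $-f'(m)\le w^2$, it follows that
$$Q(\chi)\le\frac2\ell+\frac{4\ell}{M^2}+o(\mu)\le C_1\mu .$$
By (21), $\int\beta'^2p^2+\int|\beta'p\chi'|\le C\mu^2y=o(\mu)$.

Finally, $0\le\chi\le1$ everywhere, $\chi\ge1/2$ within distance $\ell/4$ of $t_1$, and $\chi=o(\mu^2)$ on $U_2\cup U_3$. Hence $\int\beta'p'\chi\ge\mu/7$ by (21). Altogether,
$$Q(\phi)\le\big(C_1\alpha^2-\tfrac27\alpha+o(1)\big)\mu .$$
We fix $\alpha$ so small that $Q(\phi)\le-\alpha\mu/7$ for large $L$.

*Step 3: the discrete Hessian.* Write $\phi=\phi_1+\phi_2$, where $\phi_1\in\mathcal T_N$ and $\phi_2$ has only frequencies $|k|\ge\omega/2$. Then $\|\phi_2\|_y\le\|\phi'\|_y$, and
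$$Q(\phi_1)-Q(\phi)\le\int f'(m)(\phi+\phi_1)\phi_2\le e^{-\omega y}\|f'(m)(\phi+\phi_1)\|_y\|\phi_2\|_y .$$
By (15) and Lemma 6,
$$Q_N(\phi_1)-Q(\phi_1)\le Ce^{-\omega y}\sum_\pm\int w(x)^2|\phi_1(x\pm iy)|^2dx .$$
Both right-hand sides are $o(\mu)$ by (22). Thus $Q_N(\phi_1)<0$, which contradicts stability.

The assertion about the algorithm follows from Proposition 1. $\square$

## 5. Stable arrays of mounds below the critical resolution

Solving $N=N_*$ for the length at a given mesh size leads to
$$\ell_a=\exp\big((\sqrt2\,\pi/a)^{2/3}\big).$$
We show that periodic arrays of mounds are pinned just beyond this length, however many mounds they contain. Fix $\varepsilon\in(0,1/2)$ and assume that

$$(23)\qquad N=2ZJ\ \text{ with }Z\in\mathbb N\text{ and }J\text{ even},\qquad \ell=Ja,\qquad \ell_a^{1+\varepsilon}\le\ell\le\ell_a^{1/\varepsilon}.$$

In this section $\kappa=\sqrt{2\ln\ell}$, constants depend only on $\varepsilon$, and $o(1)$ refers to $a\to0$. Then

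$$(24)\qquad \kappa^3/C\le\omega\le(1+\varepsilon)^{-3/2}\kappa\ln\ell .$$

We translate the origin so that the nodes are $(j+\frac12)a$. Integrals, nodal sums and the $L^2$ norm $\|\cdot\|$ are now taken over the cell $|x|<\ell/2$. The norms $\|\cdot\|_y$ and Lemma 5 are used with period $2\ell$. Nothing below depends on $Z$.

Let $Y$ be the space of complex trigonometric polynomials with frequencies $|k|<\omega/2$ and $u(x+\ell)=-u(x)$. Let $X$ consist of its real odd elements. For $u\in Y$ and $y,s\ge0$, Parseval's identity and the Cauchy–Schwarz inequality give

$$(25)\qquad \begin{gathered}|u(x+it)|\le C\sqrt\omega\,e^{\omega|t|/2}\|u\|,\qquad \|u\|_{y+s}\le Ce^{\omega s/2}\|u\|_y,\\ |u(x+it)-u(x)|\le C\sqrt{|t|}\,\|u'\|_{|t|}.\end{gathered}$$

The last inequality uses $\ell^{-1}\sum_{k\ne0}\min(t^2,k^{-2})\le C|t|$. The Hessian per cell is
$$Q_\ell(u,v)=\int u'\bar v'-a\sum_j\big(f'(m)u\bar v\big)(x_j).$$

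**Lemma 9.** *For small $a$ there is an equilibrium $m\in X$ such that $|m'|\le\kappa+1$ on $\mathbb R$, $m'\ge\kappa-1$ on $[-1,1]$, and $m(x)\ge\frac13\max(\kappa,x)$ on $[1,\ell/2]$. Moreover,*

$$(26)\qquad Q_\ell(\psi,\psi)\ge\tfrac12\|\psi'\|^2\quad\text{for all }\psi\in H^1(-\ell/2,\ell/2)\text{ with }\psi(0)=0 .$$

*Proof.* Let $v$ be a positive minimizer of $\int_0^\ell(v'^2/2-V(v))$ in $H_0^1(0,\ell)$, which exists for $\ell>\pi$. It solves $v''+f(v)=0$, and it is concave and symmetric about $\ell/2$. Extend it to an odd function with $v(x+\ell)=-v(x)$.

Let $M=\max v$. Testing the equation with $v$ gives $M\le\ell$. Testing it with $\sin(\pi x/\ell)$ gives $1+M^2\ge\ell^2/\pi^2$. Hence, on the cell,
$$v'(0)=\sqrt{2V(M)}=\kappa+o(1),\qquad |v(x)|\ge|x|/2,\qquad |v''|\le\tfrac12,\qquad \|v''\|\le C .$$
The Fourier truncation $m_0\in X$ of $v$ thus satisfies $\|m_0-v\|_\infty\le Ca^{3/2}$ and $\|m_0'-v'\|_\infty\le Ca^{1/2}$.

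Consider the ball $\mathcal B=\{m\in X:\|m'-m_0'\|\le a^{3/4}\}$. By (25), each $m\in\mathcal B$ satisfies $\|m'-v'\|_\infty=o(1)$, and hence the stated pointwise bounds. In particular $f'(m)\le0$ for $2/\kappa\le|x|\le\ell/2$. Since $|\psi(x)|^2\le|x|\,\|\psi'\|^2$, the nodal sum in $Q_\ell(\psi,\psi)$ is at most $C\kappa^{-2}\|\psi'\|^2$. So (26) holds throughout $\mathcal B$.

For $\psi\in X$, the first variation of the energy per cell at $m_0$ equals
$$\Big(\int f(v)\psi-a\sum_j(f(v)\psi)(x_j)\Big)+a\sum_j\big((f(v)-f(m_0))\psi\big)(x_j).$$
The first term is at most $a\int|(f(v)\psi)'|\le Ca\|\psi'\|$ in modulus, since $|\psi|\le\sqrt{2|v|}\,\|\psi'\|$. The second is at most $Ca^{3/2}\|\psi'\|$, since $|f(v)-f(m_0)|\le Ca^{3/2}/(1+x^2)$. Together with (26), this shows that the energy increases in the outward radial direction on $\partial\mathcal B$. Its minimum on $\mathcal B$ is therefore interior.

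The space $X$ is the fixed space in $\mathcal T_N$ of $m\mapsto-m(-\cdot)$ and $m\mapsto-m(\cdot+\ell)$. These isometries preserve the discrete energy, so the minimizer is a critical point in $\mathcal T_N$. $\square$

For this equilibrium $c=0$. The function $p=m'$ generates translations, and $P=Q_\ell(p,p)$ measures the stiffness of the grid against them. It is exponentially small in $\omega/\kappa$. The difficulty is to find its sign and to show that the coupling to other modes does not cancel it.

**Lemma 10.** *As $a\to0$ we have $\ell P\to+\infty$. Moreover,*
$$|Q_\ell(p,\psi)|\le C\kappa^{-1}\sqrt P\,\|\psi'\|\quad\text{for all }\psi\in Y\text{ with }\psi(0)=0 .$$

*Proof.* *Step 1: the poles of $f(m)$.* Let $y_*\le2/\kappa$ be maximal such that $|p(x+it)-p(x)|\le\sqrt\kappa$ for all $x$ and all $|t|\le y_*$. The discrete Parseval identity and (8) give $\|p'\|\le C$, so $y_*\ge1/\omega$ by (25).

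Since $m$ is real and odd, $m(it)=i\eta(t)$ with $\eta$ real. On $[0,y_*]$ we have $\eta'=(1+o(1))\kappa$. For $0\le y\le y_*$, put $\tau=|1-\eta(y)|$. For $|x|\le1$ we have $m(x+iy)=i\eta(y)+(1+o(1))\kappa x$. Combining this with Lemma 9,

$$(27)\qquad |m(x+iy)\pm i|\ge\begin{cases}(\kappa|x|+\tau)/2,&|x|\le1,\\ |x|/4,&1\le|x|\le\ell/2.\end{cases}$$

Consequently, on every line $\operatorname{Im}z=\pm y$ with $\tau\ge\kappa/(2\omega)$,

$$(28)\qquad \int\big(1+\sqrt{|x|}\big)\big(|f(m)|^2+|f'(m)|\big)\,dx\le C\omega/\kappa^2 .$$

Let $y_0$ be the largest $y\le y_*$ with $\eta(y)\le1-\kappa/\omega$. Then $1/\omega\le y_0\le(1+o(1))/\kappa$, and $f(m)$ is holomorphic near the strip $|\operatorname{Im}z|\le y_0$. By (8), (16), (28) and (24),
$$\|p'\|_{y_0}\le C\sqrt\omega/\kappa\le C\sqrt\kappa .$$
Fix $K\ge1$. By (25),
$$|p(x+it)-p(x)|\le Ce^{K/2}<\sqrt\kappa\quad\text{for }|t|\le y_0+(K+2)/\omega,$$
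provided $a$ is small. Thus $y_*\ge y_0+(K+2)/\omega$, and so $\eta(y_0)=1-\kappa/\omega$.

It follows that there is $\rho$ with
$$\eta(\rho)=1,\qquad \rho=y_0+\frac{1+o(1)}\omega=\frac{1+o(1)}\kappa .$$
Put $y_1=\rho+K/\omega\le y_*$. By (27), the only zeros of $1+m^2$ in the strip $|\operatorname{Im}z|\le y_1$ are $\pm i\rho+\ell\mathbb Z$, and they are simple. Estimate (28) holds for $y=y_0$ and $y=y_1$, with a constant independent of $K$.

*Step 2: the value of $P$.* For $\psi\in Y$, testing (6) with $\psi'$ gives the identity

$$(29)\qquad Q_\ell(p,\bar\psi)=-a\sum_j\big(f(m)\psi\big)'(x_j).$$

Take $\psi=p$ and set $F=mm'/(1+m^2)$. By Poisson summation on the shifted grid,
$$P=-2\operatorname{Re}\sum_{s\ge1}(-1)^s\int F'(x)e^{is\omega x}\,dx .$$
The function $F$ is $\ell$-periodic and has residue $1/2$ at $i\rho$. On the line $\operatorname{Im}z=y_1$, (25) and (28) give, for small $a$,
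$$\int|F'|\le\int|f'(m)||p|^2+\int|f(m)||p'|\le C\omega+Ce^{K/2}\omega/\kappa^2\le2C\omega .$$
Moving the contour to this line, we obtain
$$\int F'e^{is\omega x}\,dx=\pi s\omega e^{-s\omega\rho}+O(\omega e^{-s\omega y_1}).$$
Since $\omega\rho\to\infty$, it follows that
$$P=2\pi\omega e^{-\omega\rho}\big(1+O(e^{-K})+o(1)\big).$$
We fix $K$ so large that $P\ge\omega e^{-\omega\rho}$ for small $a$. By (24), $\omega\rho\le(1+o(1))(1+\varepsilon)^{-3/2}\ln\ell$. Hence $\ell P\to+\infty$.

*Step 3: the coupling.* Let $\psi\in Y$ with $\psi(0)=0$. By (25), $\|\psi'\|_{y_0}\le Ce^{\omega y_0/2}\|\psi'\|$. Integrating the first inequality of (25) for $\psi'$ along a vertical segment gives
$$|\psi(x\pm iy_0)|\le\big(\sqrt{|x|}+C\omega^{-1/2}e^{\omega y_0/2}\big)\|\psi'\| .$$
Note that $e^{\omega y_0}\ge\omega$ by (24). Using (28) and $|p|\le2\kappa$, we find on the lines $\operatorname{Im}z=\pm y_0$
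$$\int\big|(f(m)\psi)'\big|\le C\frac{\sqrt\omega}\kappa\,e^{\omega y_0/2}\|\psi'\| .$$
The function $(f(m)\psi)'$ has mean zero. So (15) and (29) yield
$$|Q_\ell(p,\bar\psi)|\le C\frac{\sqrt\omega}\kappa\,e^{-\omega y_0/2}\|\psi'\|\le\frac C\kappa\sqrt P\,\|\psi'\| .$$
Since $Y$ is closed under conjugation, the lemma follows. $\square$

**Theorem 11.** *Let $d=1$ and $\varepsilon\in(0,1/2)$. There is $a_\varepsilon>0$ such that, whenever $a\le a_\varepsilon$ and (23) holds, the scheme has a strictly stable equilibrium made of $Z$ identical mounds of width $2\ell$.*

*Proof.* The equilibrium of Lemma 9 has $Z$ mounds. The shift by $\ell$ preserves the grid and the function $f'(m)$. Its eigenspaces in the complexification of $\mathcal T_N$ are therefore orthogonal for $Q_N$. It suffices to show that $Q_\ell(\phi,\phi)>0$ for each eigenfunction $\phi\ne0$.

Write $\phi=e^{iqx}u$, with $|q|\le\pi/\ell$ and $u(x+\ell)=-u(x)$. The frequencies of $u$ are odd multiples of $\pi/\ell$ of modulus less than $(J+1)\pi/\ell$. Since $J$ is even and $\omega/2=J\pi/\ell$, we have $u\in Y$.

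Decompose $u=\xi p+\psi$ with $\xi\in\mathbb C$ and $\psi(0)=0$, and put $\tilde\psi=e^{iqx}\psi$. Both $\psi$ and $\tilde\psi$ vanish on $\ell\mathbb Z$. The Poincaré inequality thus gives $\|\psi\|\le(\ell/\pi)\|\psi'\|$ and $\|\psi'\|\le2\|\tilde\psi'\|$. Expanding, we find
$$Q_\ell(\phi,\phi)=|\xi|^2\big(P+q^2\|p\|^2\big)+Q_\ell(\tilde\psi,\tilde\psi)+2\operatorname{Re}\Big[\xi\Big(Q_\ell(p,\psi)+2iq\int p\bar\psi'+q^2\int p\bar\psi\Big)\Big].$$
By (6), $\|p\|^2\le\ell$. Hence (26) and Lemma 10 give
$$Q_\ell(\phi,\phi)\ge P|\xi|^2+\tfrac12\|\tilde\psi'\|^2-C\big(\kappa^{-1}+(\ell P)^{-1/2}\big)\sqrt P\,|\xi|\,\|\tilde\psi'\| .$$
The factor in parentheses tends to zero, so the right-hand side is positive for small $a$. $\square$

We can now show that the constant in (3) is sharp.

**Corollary 12.** *Let $d=1$ and $\varepsilon\in(0,1)$, and let $L$ be large enough. If $N$ is a power of two with $L\le N\le(1-\varepsilon)N_*$, there is a strictly stable equilibrium with at least $L^{\varepsilon/3}$ mounds. For all $\lambda>0$ and $A\ge1/8$, it attracts an open set of initial data.*

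*Proof.* The assumption on $N$ gives $\ln\ell_a\le(1-\varepsilon)^{2/3}\ln L\le(1-2\varepsilon/3)\ln L$.

Suppose first that $a\le a_0$, where $a_0=a_0(\varepsilon)$ is small. Choose a power of two $J$ such that $\ell=Ja$ lies in $[\ell_a^{1+\varepsilon/4},2\ell_a^{1+\varepsilon/4})$. Then $2\ell\le\ell_a^{1+\varepsilon/3}\le L^{1-\varepsilon/3}$. Hence $Z=N/(2J)$ is an integer and $Z\ge L^{\varepsilon/3}$. Theorem 11 applies with $\varepsilon/4$ in place of $\varepsilon$.

If $a>a_0$, apply Theorem 3 with $R=1$ and a fixed power of two $J\ge J_0$. The resulting equilibrium has $N/(2J)\ge L/(2J)\ge L^{\varepsilon/3}$ mounds.

The last assertion follows from Proposition 1. $\square$

## 6. The two-dimensional scheme

In the plane, the function $v\mapsto-\ln(1+|v|^2)$ is superharmonic. As in Earnshaw's theorem in electrostatics, the nodes can no longer confine the slope in all directions.

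**Proposition 13.** *Let $d=2$ and $N\ge3$. Every stable equilibrium, and hence the limit of (4) for almost every $h^0$, satisfies*
$$L^{-2}\mathcal J_N(h)\le\frac12-\frac12\ln\frac L{2\pi}.$$

*Proof.* Let $k=2\pi/L$ and $s=|\nabla h|^2$. Consider the four functions obtained by taking the sine and the cosine of $k$ times each coordinate. Adding the second variations in these directions gives
$$0\le2k^4-k^2\Big\langle\frac2{1+s}-\frac{2s}{(1+s)^2}\Big\rangle=2k^2\big(k^2-\langle(1+s)^{-2}\rangle\big).$$
By Jensen's inequality, $\langle\ln(1+s)\rangle\ge\ln(1/k)$. Testing the equilibrium equation with $h$ gives $\int|\Delta h|^2\le L^2$. The two inequalities prove the claim. $\square$

Thus the stable states of bounded energy density in Theorem 3 have no counterpart in large two-dimensional domains, on any grid.

## 7. Summary and conclusion

In one dimension, no fixed ratio between the mesh size and $\sqrt\delta$ guarantees the correct final state of the Fourier collocation DC algorithm in large domains. At any such ratio there are exponentially many spurious attracting equilibria. Along powers of two, spurious attractors with several mounds disappear at
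$$N=(1+o(1))\,\frac{L}{\pi\sqrt{2\delta}}\Big(\ln\frac L{\sqrt\delta}\Big)^{3/2}.$$
Beyond this resolution, almost every initial datum leads to a single mound, whatever the arithmetic of $N$. The spurious states are strict local minimizers of the discrete energy. They cannot be removed by reducing the time step, changing the stabilization parameter or tightening the stopping criterion.

Some questions remain open. The threshold is asymptotic, and its lower side uses the divisibility condition (23). We have not estimated the probability that small random initial data end in a pinned state. In two dimensions, Proposition 13 excludes arrest at a bounded energy density, but it gives only half of the logarithm in (5).
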